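# A Short Proof of the Inf-convolution Theorem for Left and Right Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Mao, Wang and Wei (2022) solved the risk sharing problem for agents who use left or right Value-at-Risk (VaR) on an atomless probability space, with positive levels whose sum is less than one. We give a short proof of their theorem, based on one union bound and one fixed partition of an interval. The proof handles all agents and both versions of VaR together, and it uses no earlier result on risk sharing. The resulting optimal allocation is explicit, needs no randomization independent of the total risk, and has at most one unbounded component. We also deduce their companion theorem on a VaR and a monetary tail risk measure, on law-invariant domains that contain the allocation it prescribes.

**Key-words:** Risk sharing, inf-convolution, Value-at-Risk, quantiles, tail risk measures

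## 1 Introduction

When capital requirements are computed by Value-at-Risk (VaR), a group of firms can lower its total requirement by redistributing its losses. The lowest achievable total is the inf-convolution of the firms' risk measures. Take an atomless probability space and levels $\alpha_1,\dots,\alpha_n>0$ with sum $\alpha<1$. Embrechts et al. (2018, Corollary 2) showed that the inf-convolution of the left VaRs at these levels is the left VaR at level $\alpha$. Liu et al. (2022, Theorem 1) let each agent use either the left ($\Lambda_i=L$) or the right ($\Lambda_i=R$) version, and proved

$$\mathop{\square}_{i=1}^n \mathrm{VaR}^{\Lambda_i}_{\alpha_i}=\mathrm{VaR}^{\Lambda}_{\alpha},\tag{1}$$

where $\Lambda=R$ exactly when some $\Lambda_i=R$. They also showed that the infimum is attained. This is the main theorem that we reprove.

The original proof has several stages. It starts from the left-VaR result of Embrechts et al. (2018), derives two further two-agent identities by limits in the level, and passes to $n$ agents by an associativity lemma of Liu et al. (2020). Attainment is then proved separately: by citation if $\Lambda=L$, and otherwise by choosing a partition of each of countably many layers of the total risk. Remark 4 of Liu et al. (2022) notes that the resulting partition may not be explicit. This suggests three questions.

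1. Can (1) and its attainment be proved together, directly from the definitions?
2. Is there one explicit partition that works for every choice of $\Lambda_1,\dots,\Lambda_n$?
3. Can the infinitely many layers be avoided?

The answer to the first two questions is yes (Theorem 1). Order the states from the worst loss to the best, and regard $\alpha_i$ as a probability budget for agent $i$. The agents take states in turn, each spending half of her remaining budget per turn. Together they cover the worst states of total probability $\alpha$, and nobody exhausts her budget before the end. This last property is exactly what a right VaR requires. A union bound shows that no allocation does better, so (1) needs no separate proof. The answer to the third question is no, in the following sense: with at least two right VaRs, finitely many intervals do not suffice even for a uniform risk (Proposition 1).

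Several ingredients come from earlier work. The form of the allocation, the union bound for two agents, the computation for independent partitions, and the idea of splitting countably many layers in the proportions $\alpha_i/\alpha$ are all in Liu et al. (2022). Cutting the ordered states into $n$ consecutive pieces is the usual construction for left VaRs; see Embrechts et al. (2018) and Liu et al. (2024, Section 3.2). Our contribution is to fix the layers in advance on the probability scale. One construction then covers all cases, and it replaces the imported left-VaR theorem, both limit arguments, the associativity lemma and the sequence of unspecified partitions.

The closest later result is Theorem 2 of Liu et al. (2026) on Choquet quantiles, from which (1) can be derived for bounded risks. Its attainment statement requires a certain family of events to be closed under increasing unions. If a right VaR is present, that family is $\{A:\mathbb P(A)<\alpha\}$, and the requirement fails. Xia and Hu (2024) study mixed collections of the more general Lambda VaRs; our comparison does not cover their proofs.

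Section 2 fixes notation, and Section 3 contains the proof. Section 4 deduces Theorem 2 of Liu et al. (2022), and Section 5 concludes. The appendix proves a proposition and a lemma, neither of which is needed for Theorem 1.

## 2 Preliminaries

### 2.1 Risk sharing and inf-convolution

The probability space $(\Omega,\mathcal F,\mathbb P)$ is atomless, and random variables that agree almost surely are identified. The domain $\mathcal X$ is a convex cone of random variables that contains $L^\infty$. An *allocation* of $X\in\mathcal X$ is a vector $(X_1,\dots,X_n)\in\mathcal X^n$ with sum $X$. For risk measures $\rho_i:\mathcal X\to[-\infty,\infty)$, the *inf-convolution* $\square_{i=1}^n\rho_i(X)$ is the infimum of $\sum_{i=1}^n\rho_i(X_i)$ over all allocations of $X$. An allocation that attains it is *optimal*.

### 2.2 Value-at-Risk

Write $a\prec_L b$ for $a\leqslant b$, and $a\prec_R b$ for $a<b$. For $\beta\in(0,1)$, $\Lambda\in\{L,R\}$ and any random variable $Y$, define

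$$\mathrm{VaR}^\Lambda_\beta(Y)=\inf\{y\in\mathbb R:\mathbb P(Y>y)\prec_\Lambda\beta\}.$$

The set on the right is a half-line, so

$$\mathrm{VaR}^\Lambda_\beta(Y)\leqslant y\iff \mathbb P(Y>y+t)\prec_\Lambda\beta\ \text{ for all }t>0.\tag{2}$$

Put $Q_Y(t)=\mathrm{VaR}^L_t(Y)$, a decreasing real function on $(0,1)$. The only result that we quote is the uniform transform (Föllmer and Schied (2016, Lemma A.32)): for every random variable $Y$ on an atomless space, there is $V_Y$, uniform on $(0,1)$, with $Y=Q_Y(V_Y)$. In the usual notation, $V_Y=1-U_Y$. Since $Q_Y(t)>y$ if and only if $t<\mathbb P(Y>y)$, we have

$$\{Y>y\}=\{V_Y<\mathbb P(Y>y)\}\quad\text{a.s.}\tag{3}$$

We write $|I|$ for the Lebesgue measure of $I$.

## 3 Inf-convolution of left and right VaRs

Let $\alpha_1,\dots,\alpha_n>0$ have sum $\alpha<1$. Starting at $0$, place left-closed, right-open intervals end to end, with lengths

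$$\frac{\alpha_1}{2},\dots,\frac{\alpha_n}{2},\quad\frac{\alpha_1}{4},\dots,\frac{\alpha_n}{4},\quad\frac{\alpha_1}{8},\dots,\frac{\alpha_n}{8},\quad\dots$$

They partition $[0,\alpha)$. Let $I_i$ be the union of the $i$-th intervals of all rounds, so that $|I_i|=\alpha_i$. If $p<\alpha$, then $[0,p)$ meets only finitely many of the intervals. Hence

$$|I_i\cap[0,p)|<\alpha_i\quad\text{for }0\leqslant p<\alpha.\tag{4}$$

**Theorem 1.** *Let $X\in\mathcal X$, let $\alpha_1,\dots,\alpha_n>0$ have sum $\alpha<1$, and let $\Lambda_1,\dots,\Lambda_n\in\{L,R\}$. Put $\Lambda=R$ if some $\Lambda_i=R$, and $\Lambda=L$ otherwise. Write $q=\mathrm{VaR}^\Lambda_\alpha(X)$, and for a measurable partition $(A_1,\dots,A_n)$ of $\Omega$ define*

$$X_i=(X-q)\mathbb 1_{A_i}+\frac qn,\qquad i=1,\dots,n.\tag{5}$$

*(i) We have $\square_{i=1}^n\mathrm{VaR}^{\Lambda_i}_{\alpha_i}(X)=q$.*

*(ii) Formula (5) gives an optimal allocation for the partition*

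$$A_1=\{V_X\in I_1\cup[\alpha,1)\},\qquad A_i=\{V_X\in I_i\},\quad i=2,\dots,n.$$

*(iii) For every partition independent of $X$ with $\mathbb P(A_i)=\alpha_i/\alpha$ for all $i$, we have $\sum_{i=1}^n\mathrm{VaR}^{\Lambda_i}_{\alpha_i}(X_i)=q$. Thus (5) is an optimal allocation whenever its components lie in $\mathcal X$, as they always do for $\mathcal X=L^r$, $r\in[0,\infty]$.*

*Proof.* **Lower bound.** Let $Y_1,\dots,Y_n$ be any random variables with sum $X$, and put $y_i=\mathrm{VaR}^{\Lambda_i}_{\alpha_i}(Y_i)$. For $t>0$, (2) gives

$$\mathbb P\Big(X>\sum_{i=1}^n y_i+t\Big)\leqslant\sum_{i=1}^n\mathbb P\Big(Y_i>y_i+\frac tn\Big)\prec_\Lambda\alpha,$$

because a sum of inequalities is strict as soon as one of them is. By (2) again,

$$q\leqslant\sum_{i=1}^n\mathrm{VaR}^{\Lambda_i}_{\alpha_i}(Y_i).\tag{6}$$

**Attainment.** Fix $i$ and $t>0$, and put $p=\mathbb P(X>q+t)$. By (2), $p\leqslant\alpha$, and $p<\alpha$ if $\Lambda_i=R$. Using (3) for the partition in (ii), and independence for the one in (iii), we get

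$$\mathbb P\Big(X_i>\frac qn+t\Big)=\mathbb P\big(A_i\cap\{X>q+t\}\big)=\begin{cases}|I_i\cap[0,p)|&\text{in (ii)},\\ \alpha_i\,p/\alpha&\text{in (iii)}.\end{cases}$$

Both values are at most $\alpha_i$, and both are less than $\alpha_i$ if $p<\alpha$, the first by (4). So (2) gives $\mathrm{VaR}^{\Lambda_i}_{\alpha_i}(X_i)\leqslant q/n$. The $X_i$ sum to $X$, so they attain equality in (6).

Finally, in (ii) we have $\alpha_1/2\leqslant V_X<\alpha$ on $A_2\cup\dots\cup A_n$, so $X=Q_X(V_X)$ is bounded there. Hence $X_2,\dots,X_n\in L^\infty$ and $X_1\in X+L^\infty\subseteq\mathcal X$. All three statements follow. $\square$

*Remark 1.* With $s_0=0$ and $s_i=\alpha_1+\dots+\alpha_i$, the sets in (ii) are

$$I_i=\bigcup_{k\geqslant1}\Big[\alpha-\frac{2\alpha-s_{i-1}}{2^k},\ \alpha-\frac{2\alpha-s_i}{2^k}\Big).$$

They depend neither on the law of $X$ nor on $\Lambda_1,\dots,\Lambda_n$. If $X$ has a continuous distribution function $F_X$, then $V_X=1-F_X(X)$, and every $X_i$ is an explicit function of $X$.

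*Remark 2.* Liu et al. (2022) leave the membership $X_i\in\mathcal X$ in (iii) implicit. It is part of the definition of an allocation, and it can fail on an unusual cone. For example, let $\mathcal X$ consist of $L^\infty$ together with all $Y$ that are bounded below and satisfy $\liminf_{y\to\infty}\mathbb P(Y>y)\log y\geqslant1$. This cone contains $X=e^{1/U}$ for $U$ uniform on $(0,1)$. For $n\geqslant2$ and a partition as in (iii), $X_i$ is unbounded and $\mathbb P(X_i>y)\log y\to\alpha_i/\alpha<1$, so $X_i\notin\mathcal X$. Parts (i) and (ii) hold on every convex cone containing $L^\infty$.

The next result shows that the infinitely many intervals in the proof cannot in general be replaced by finitely many.

**Proposition 1.** *In Theorem 1, let $\Omega=(0,1)$ with Lebesgue measure, let $X(\omega)=1-\omega$, and suppose that $\Lambda_i=R$ for at least two indices. If every $A_i$ is a finite union of intervals, then (5) is not optimal.*

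## 4 Inf-convolution of a VaR and a tail risk measure

A risk measure $\rho$ is *monetary* if it is monotone and $\rho(Y+c)=\rho(Y)+c$ for all constants $c$. For $\varepsilon\in(0,1)$, it is an *$\varepsilon$-tail risk measure* if $\rho(Y)=\rho(Z)$ whenever $Q_Y=Q_Z$ on $(0,\varepsilon)$. This is the definition of Liu and Wang (2021), written with quantiles and in the convention of Liu et al. (2022).

For $X\in\mathcal X$ and $0<p<1-\varepsilon$, put

$$X^{[p]}=X\mathbb 1_{\{V_X\geqslant p\}}+\mathrm{VaR}^R_{p+\varepsilon}(X)\mathbb 1_{\{V_X<p\}}.$$

In this section we use the following condition on the domain.

**(D)** If $X\in\mathcal X$, then $\mathcal X$ contains every random variable with the law of $X$, and it contains $X\vee0$ and $X\wedge0$.

The first part is a standing assumption of Liu et al. (2022). The second part says exactly that their pair $(X-X^{[p]},X^{[p]})$ is an allocation, since this pair differs from $(X\vee0,X\wedge0)$ by bounded random variables. Every $L^r$ satisfies (D).

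**Lemma 1.** *Assume (D). If $\rho$ is a monotone $\varepsilon$-tail risk measure and $Z,W\in\mathcal X$ satisfy $Q_Z\leqslant Q_W$ on $(0,\varepsilon)$, then $\rho(Z)\leqslant\rho(W)$.*

With this standard comparison, Theorem 2 of Liu et al. (2022) follows from (6). The argument is close to theirs, but all four parts are read off from one quantile identity.

**Theorem 2.** *Assume (D). Let $\varepsilon\in(0,1)$, let $\rho$ be a monetary $\varepsilon$-tail risk measure, and let $\alpha\in(0,1-\varepsilon)$ and $X\in\mathcal X$.*

*(i) We have $\mathrm{VaR}^L_\alpha\,\square\,\rho(X)=\rho(X^{[\alpha]})$.*

*(ii) The allocation $(X-X^{[\alpha]},X^{[\alpha]})$ attains this value.*

*(iii) We have $\mathrm{VaR}^R_\alpha\,\square\,\rho(X)=\lim_{p\uparrow\alpha}\rho(X^{[p]})$.*

*(iv) Each of these two inf-convolutions is a monetary $(\alpha+\varepsilon)$-tail risk measure.*

*Proof.* For $0<p\leqslant\alpha$, we claim that

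$$Q_{X^{[p]}}(t)=Q_X(p+t),\qquad 0<t<\varepsilon.\tag{7}$$

Fix $x\in\mathbb R$ and put $s=\mathbb P(X>x)$. If $x\geqslant\mathrm{VaR}^R_{p+\varepsilon}(X)$, then (3) gives $\mathbb P(X^{[p]}>x)=(s-p)_+$. Otherwise, $\mathbb P(X^{[p]}>x)\geqslant s-p\geqslant\varepsilon$. In both cases, $\mathbb P(X^{[p]}>x)\leqslant t$ if and only if $s\leqslant p+t$. This proves (7).

(i) and (ii). For any allocation $(Y,Z)$ of $X$, (7) and (6) give

$$Q_{X^{[\alpha]}}(t)=Q_X(\alpha+t)\leqslant\mathrm{VaR}^L_\alpha(Y)+Q_Z(t),\qquad 0<t<\varepsilon.$$

By Lemma 1 and translation invariance, $\rho(X^{[\alpha]})\leqslant\mathrm{VaR}^L_\alpha(Y)+\rho(Z)$. The choice $Y=X-X^{[\alpha]}$ gives equality: this variable vanishes outside an event of probability $\alpha$, so $\mathrm{VaR}^L_\alpha(Y)\leqslant0$.

(iii) By definition, $\mathrm{VaR}^R_\alpha=\inf_{0<p<\alpha}\mathrm{VaR}^L_p$. Exchanging two infima and applying (i) gives $\mathrm{VaR}^R_\alpha\,\square\,\rho(X)=\inf_{0<p<\alpha}\rho(X^{[p]})$. This is the stated limit, because (i) shows that $\rho(X^{[p]})$ decreases in $p$.

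(iv) Let $X'\in\mathcal X$ and $c\in\mathbb R$ satisfy $Q_X\leqslant Q_{X'}+c$ on $(0,\alpha+\varepsilon)$. By (7) and Lemma 1, $\rho(X^{[p]})\leqslant\rho((X')^{[p]})+c$ for $0<p\leqslant\alpha$. By (i) and (iii), either inf-convolution $\sigma$ then satisfies $\sigma(X)\leqslant\sigma(X')+c$. Taking $c=0$ gives monotonicity and the tail property. Taking $X=X'+c$, and then exchanging the two variables, gives translation invariance. $\square$

## 5 Concluding remarks

The asymmetry between left and right VaR in (1) reflects the fact that a sum of inequalities is strict if one of them is. Attainment requires the converse step of sharing a strict inequality among all agents, at all thresholds at once, and (4) does this. We have not treated Theorems 3–6 of Liu et al. (2022), which concern general tail parameters, comonotonic and elliptical allocations, and model uncertainty.

## A Proofs of the proposition and the lemma

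*Proof of Proposition 1.* Here $q=1-\alpha$. For each $i$, we have $\mathbb P(X_i\geqslant q/n)\geqslant\mathbb P(X\geqslant q)=\alpha>\alpha_i$, so $\mathrm{VaR}^{\Lambda_i}_{\alpha_i}(X_i)\geqslant q/n$. Suppose that (5) is optimal. Then each of these VaRs equals $q/n$, and (2) gives

$$|A_i\cap(0,p)|\prec_{\Lambda_i}\alpha_i\quad\text{for }0<p<\alpha.$$

Letting $p\uparrow\alpha$ gives $|A_i\cap(0,\alpha)|\leqslant\alpha_i$. Both sides sum over $i$ to $\alpha$, so equality holds for every $i$. If $\Lambda_i=R$, it follows that $|A_i\cap(p,\alpha)|>0$ for all $p\in(0,\alpha)$. A finite union of intervals with this property contains $(\alpha-\eta,\alpha)$ for some $\eta>0$. Two disjoint sets cannot both contain such an interval. $\square$

*Proof of Lemma 1.* Let $c=\inf_{0<t<\varepsilon}Q_W(t)$, which is finite. By (D), $W\vee c\in\mathcal X$. The function $Q_{W\vee c}=Q_W\vee c$ agrees with $Q_W$ on $(0,\varepsilon)$, so $\rho(W\vee c)=\rho(W)$. Since $Q_Z$ is decreasing, $Q_Z\leqslant c$ on $[\varepsilon,1)$, and hence $Q_Z\leqslant Q_W\vee c$ on $(0,1)$. Thus $Z'=Q_Z(V_W)$ has the law of $Z$ and satisfies $Z'\leqslant W\vee c$. Therefore $\rho(Z)=\rho(Z')\leqslant\rho(W\vee c)=\rho(W)$. $\square$
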